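\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\arm}{\mathrm{arm}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Near-Optimal Tracking Algorithm\\ for Every Sequence of Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
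We study online learning with $K$ actions and feedback graphs that change over time, where the learner competes with action sequences that switch at most $S\ge1$ times. Existing bounds add up the independence numbers of the graphs and can be too large by a factor of nearly $\sqrt K$. We determine the minimax regret of every individual sequence of directed graphs, at every horizon, up to one logarithmic factor. A polynomial-time algorithm attains it with high probability against adaptive adversaries, without knowing future graphs. The result also covers expert advice and additional free or paid observations. The algorithm is a variant of exponential weights that earns negative regret in proportion to the distance traveled by a smoothed version of its weights. As consequences, we obtain closed-form rates for slowly changing graphs and for graphs combined with additional observations. We also show that tracking does not reduce to static regret: on some sequences, a single switch raises the minimax regret from $\tilde O(\sqrt T)$ to $\Omega(\sqrt{KT})$.
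\end{abstract}

\section{Introduction}

An online learner repeatedly picks one of $K$ actions, or arms, and pays its loss. When the environment changes, a natural benchmark is the best sequence of arms with at most $S$ switches. The excess loss over this benchmark is the \emph{tracking regret} \citep{HW98}, and $S=0$ gives the static regret. Up to logarithms, the optimal tracking regret over $T$ rounds is $\sqrt{ST}$ with full information and $\sqrt{SKT}$ with bandit feedback \citep{ACFS02}.

\citet{RHCS22} describe two routes between these extremes. The learner may request a few additional observations \citep{SBCA14}, or a feedback graph may specify which losses each arm reveals \citep{MS11}. They take the second route and give an efficient algorithm for stochastic and adversarial losses, which they extend to a sequence of graphs $G_1,\dots,G_T$. Their adversarial bound for sequences scales with $\sqrt{\sum_t\theta_t}$. Here $\theta_t=\sum_i p_{t,i}/P_{t,i}$, where $p_{t,i}$ and $P_{t,i}$ are the probabilities of playing and of observing arm $i$. Each $\theta_t$ is then bounded through the independence number $\alpha_t$ of $G_t$. The outcome is the familiar rate $\tilde O(\sqrt{\sum_t\alpha_t})$ \citep{ACGMMS17,KNVM14}, whose tracking counterpart is $\tilde O(\sqrt{S\sum_t\alpha_t})$.

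The last step treats the graphs one at a time, as if the learner's distribution could be the worst possible one in every round. This loses nothing if the graph is fixed. If the graphs change, being worst in every round may require the distribution to move a great deal. We ask what the optimal regret of a given sequence is, and whether an efficient learner that sees the graphs one at a time can attain it.

\textbf{Our contribution.}
We answer both questions for every $S\ge1$, in a model that contains both routes above. To state the result for graphs, let $P^\pi_{t,i}$ be the probability of observing arm $i$ when an arm drawn from $\pi$ is played in $G_t$. With $\TV$ denoting total variation distance, define the cost of holding a distribution $p$ in round $t$ as
\[
D_{t,\lambda}(p)=\min_{\pi}\Big\{\TV(\pi,p)+\sum_i\frac{p_i(1-p_i)}{1+\lambda P^\pi_{t,i}}\Big\}.
\]
Let $\lambda_S$ be the least $\lambda\ge1$ such that $\sum_tD_{t,\lambda}(p_t)\le S\lambda$ whenever $\sum_t\TV(p_t,p_{t+1})\le S$.

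\begin{theorem}[Informal]
For every sequence of directed graphs and every $1\le S\le T$, the minimax tracking regret is $\Omega(S\lambda_S)$, even if all graphs are known in advance. Algorithm~\ref{alg} runs in polynomial time, sees only the current graph, and has regret $O(S\lambda_S\ln(KT))$.
\end{theorem}

The theorem needs neither self-loops, nor observability, nor a long horizon. For undirected graphs with self-loops and long horizons, we derive three consequences.
\begin{itemize}
\item If the graphs change slowly, the rate is $\sqrt{S\max_u\sum_t\alpha_t(u_t)}$. Here $u$ ranges over sequences with at most $S$ switches, and $\alpha_t(i)$ is the size of the largest independent set of $G_t$ \emph{containing $i$}.
\item The same graphs can give regret $\tilde O(\sqrt{ST})$ in one order and $\Omega(\sqrt{SKT})$ in another. In the second order the static regret is still $\tilde O(\sqrt T)$, so tracking regret is not determined by the static regrets of the time intervals.
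\item For a fixed graph with $M$ additional observations per round, the rate is $\sqrt{ST\alpha^{(M)}/(M+1)}$, where $\alpha^{(M)}$ is the size of the largest induced $M$-degenerate subgraph.
\end{itemize}
The main algorithmic idea is to keep two weights per arm and to replace both by their geometric mean when they drift apart. This puts a negative path length term in the regret bound. An adversary can still steer the learner towards costly distributions, but it pays for the distance.

\subsection{Additional Related Work}

\citet{ACDK15} classified the static regret of fixed graphs, and \citet{KC23} determined it at all horizons, up to logarithms, for fixed graphs with self-loops. The latter is the closest result to ours. Its complexity measure also balances free observations against costly exploration. For changing graphs, \citet{LTZZ23} give high-probability bounds and \citet{EECC23} refine the logarithmic factors, both in terms of $\sum_t\alpha_t$. \citet{LST18} treat switching comparators in terms of the independence number. \citet{WHZ24} find an order-dependent complexity for stochastic contextual bandits with a fixed graph. The best-of-both-worlds problem was developed further by \citet{ITH22} and \citet{DWZ23}. Charging the learner for its own switches is a different problem \citep{CCCEFK26}.

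Several of our tools are borrowed. We use fixed share \citep{HW98}, implicit exploration and its concentration property \citep{KNVM14,Neu15}, and shifted loss estimates \citep{ZL19}. Choosing exploration through a one-round program, and using its dual for lower bounds, is in the spirit of \citet{LS20} and \citet{FRSS22}. Hiding a change in an under-explored interval is an idea of \citet{GM11}. Negative \emph{squared} movement terms are standard in optimistic learning \citep{RS13}, whereas we need a term that is linear in the movement. Our way of obtaining it resembles the gain from rebalancing a portfolio \citep{Cover91}.

\section{Problem Setting and Definitions}

\paragraph{Problem Setting}
There is a set $V$ of $K\ge2$ arms and a set $\cF$ of $N$ experts. In round $t$ the environment picks a hidden loss vector $\ell_t\in[0,1]^K$. It reveals an arm $f(t)\in V$ for each expert $f$, and a finite \emph{menu} $\cA_t$. An option $a\in\cA_t$ consists of an arm $\arm(a)$, a price $\kappa(a)\in[0,1]$, and a distribution over subsets of $V$. The learner chooses $a_t\in\cA_t$, plays $I_t=\arm(a_t)$, and pays $\ell_{t,I_t}+\kappa(a_t)$. A subset is then drawn from the distribution of $a_t$ with fresh randomness, and the learner observes the losses of the arms in it. We write $o(a,i)$ for the probability that option $a$ reveals arm $i$.

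We assume that every arm has an option of price zero. We also assume that the experts are never unanimous, since a unanimous round can be skipped at no regret. Let $\cU_S\subseteq\cF^T$ be the set of sequences with at most $S$ switches, and let
\[
\Reg_S=\sum_{t=1}^T\big(\ell_{t,I_t}+\kappa(a_t)\big)-\min_{u\in\cU_S}\sum_{t=1}^T\ell_{t,u_t(t)}.
\]
For fixed menus and advice, the minimax regret is $\cR^*_S=\inf\sup\E[\Reg_S]$. The infimum is over learners that know all menus and advice in advance, and the supremum is over deterministic loss sequences. Unless stated otherwise, $1\le S\le T$.

In the setting \emph{without advice}, $\cF=V$ and $f(t)=f$. A feedback graph is a menu with one free option per arm, which reveals the out-neighborhood of that arm. Menus also describe limited advice, paid observations, random graphs with a known distribution, and their combinations.

\paragraph{Complexity of a Sequence}
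A distribution $p$ on $\cF$ induces in round $t$ the distribution $\bar p_i=\sum_{f:f(t)=i}p_f$ on arms. For a distribution $x$ on $\cA_t$, let $\pi^x$ be the law of the arm played, $\kappa^x$ the expected price, and $P^x_i=\sum_ax_a\,o(a,i)$. For $\lambda\ge1$ define
\begin{equation}\label{eq:D}
Q_{t,\lambda}(x,p)=\TV(\pi^x,\bar p)+\kappa^x+\sum_{i\in V}\frac{\bar p_i(1-\bar p_i)}{1+\lambda P^x_i},
\qquad
D_{t,\lambda}(p)=\min_xQ_{t,\lambda}(x,p).
\end{equation}
The first two terms are the cost of exploration. The third measures the estimation error at learning rate $1/\lambda$. A \emph{path} is a sequence $(p_t)$ of distributions on $\cF$ indexed by an interval of rounds, and its length is $\len(p)=\sum_t\TV(p_t,p_{t+1})$.

\begin{definition}
The tracking complexity is $\cC_S=S\lambda_S$, where
\[
\Phi_S(\lambda)=\max_{\len(p)\le S}\ \sum_{t=1}^TD_{t,\lambda}(p_t),
\qquad
\lambda_S=\min\{\lambda\ge1:\Phi_S(\lambda)\le S\lambda\}.
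\]
\end{definition}

Playing $\bar p$ with free options shows that $0\le D_{t,\lambda}\le1$, so $\lambda_S\le T$. The function $Q_{t,\lambda}$ is nonincreasing and $1$-Lipschitz in $\lambda$. Hence $\Phi_S$ is nonincreasing and continuous, and $\Phi_S(\lambda_S)=S\lambda_S$ whenever $\lambda_S>1$. The following properties are proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:basic}
Let $\lambda\ge1$.
\begin{enumerate}
\item[(i)] $|D_{t,\lambda}(p)-D_{t,\lambda}(q)|\le3\,\TV(p,q)$.
\item[(ii)] If $p/4\le q\le4p$ coordinatewise, then $D_{t,\lambda}(q)\le64D_{t,\lambda}(p)$.
\item[(iii)] For any $s>0$, the rounds of a path $p$ can be split into at most $1+\len(p)/s$ intervals, on each of which the path has length at most $s$. Moreover, $\sum_tD_{t,\lambda}(p_t)\le(1+\len(p)/S)\,\Phi_S(\lambda)$.
\item[(iv)] Without advice, $\Phi_S(\lambda)\ge T/(4\lambda)$, and so $\lambda_S\ge\sqrt{T/(4S)}$.
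\end{enumerate}
\end{lemma}

\section{Algorithm}

Algorithm~\ref{alg} keeps an active weight $w_f$ and a reserve weight $v_f$ for each expert. The active weights are updated multiplicatively and determine the play. Apart from a small additive term and normalization, a reserve weight changes only when it differs from its active weight by more than a factor of two. The normalized reserves $p_t$ are thus a smoothed copy of the normalized active weights $q_t$. We call the rounds that share a value of $\lambda$ an \emph{epoch}.

\begin{algorithm}[ht]
\caption{Twin-EXP}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} number of switches $S\ge1$
\STATE \textbf{Initialize:} $\lambda=2$, $\Gamma=0$, and $w_f=v_f=1/(2N)$ for all $f\in\cF$
\FOR{$t=1,2,\dots$}
\STATE Receive the menu and the advice. Set $q_t=w/\|w\|_1$ and $p_t=v/\|v\|_1$
\STATE Find $x_t$ with $d_t:=Q_{t,\lambda}(x_t,q_t)\le2D_{t,\lambda}(q_t)$, and play $a_t\sim x_t$
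\STATE $\forall i$: $\xi_{t,i}=\1[i\text{ is observed}]\,/\,(P^{x_t}_i+1/\lambda)$
\STATE $\forall i$: $r_{t,i}=\sum_{j\ne i}\bar q_{t,j}\big(1-(1-\ell_{t,j})\xi_{t,j}-\ell_{t,i}\xi_{t,i}\big)$
\STATE $\forall f$: $w'_f=w_f\exp(r_{t,f(t)}/\lambda)+\zeta_t$ and $v'_f=v_f+\zeta_t$, where $\zeta_t=1/(2Nt^2)$
\STATE $\forall f$: if $w'_f/v'_f\in[1/2,2]$, set $(w''_f,v''_f)=(w'_f,v'_f)$; otherwise set $w''_f=v''_f=\sqrt{w'_fv'_f}$
\STATE $(w,v)\leftarrow(w'',v'')/Z_t$, where $Z_t=\|w''\|_1+\|v''\|_1$
\STATE $m_t=\TV(p_t,v/\|v\|_1)$ and $\Gamma\leftarrow\Gamma+16d_t-\lambda m_t/24$
\STATE If $\Gamma>S\lambda$, double $\lambda$ and reset $\Gamma$, $w$ and $v$ to their initial values
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm never computes $\cC_S$. A round takes $O(N+K^2)$ operations and one approximate minimization of the convex function $Q_{t,\lambda}(\cdot,q_t)$. Inverse polynomial accuracy suffices, because the proofs below show that all weights are $\Omega(1/(Nt^2))$ and that $\lambda=O(t)$. For a graph, the program has $K$ variables. With $M$ additional observations it has $O(K^2)$ variables: the probabilities $\pi_j$ of playing $j$, and the probabilities $z_{ji}\in[0,\pi_j]$ of playing $j$ and requesting a non-neighbor $i$, subject to $\sum_iz_{ji}\le M\pi_j$.

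The quantity $r_{t,i}$ estimates the regret of $\bar q_t$ against arm $i$. The next proposition is the reason for keeping two weights. Its last term has no counterpart in the analysis of fixed share.

\begin{prop}\label{prop:twin}
Let $J\subseteq\{1,\dots,T\}$ be the rounds of an epoch, and let $Y_t=\|w'\|_1+\|v'\|_1$ in round $t$. For every $u\in\cU_S$,
\[
\sum_{t\in J}r_{t,u_t(t)}\le2\lambda(S+1)\ln(8NT^2)+\lambda+2\lambda\sum_{t\in J}\ln Y_t-\frac{\lambda}{24}\sum_{t\in J}m_t.
\]
\end{prop}

\begin{proof}
At the start of each round, $\|w\|_1+\|v\|_1=1$ and $w_f/v_f\in[1/2,2]$. Since $r_{t,i}\le1$, we have $Z_t\le Y_t\le4$. Taking geometric means preserves the product $w'_fv'_f$. Therefore $(8NT^2)^{-2}\le w_fv_f\le1$ at all times, and round $t$ changes $\ln(w_fv_f)$ by at least $r_{t,f(t)}/\lambda-2\ln Z_t$. Summing over each of the at most $S+1$ intervals on which $u$ is constant gives
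\begin{equation}\label{eq:tele}
\sum_{t\in J}r_{t,u_t(t)}\le2\lambda(S+1)\ln(8NT^2)+2\lambda\sum_{t\in J}\ln Z_t.
\end{equation}
If $w'_f/v'_f\notin[1/2,2]$, then $|\sqrt{w'_f}-\sqrt{v'_f}|\ge\sqrt{v'_f}/4$, so
\[
w'_f+v'_f-w''_f-v''_f=\Big(\sqrt{w'_f}-\sqrt{v'_f}\Big)^2\ge\frac14|v''_f-v'_f|.
\]
Hence $\|v''-v'\|_1\le4(Y_t-Z_t)$. The reserve vector $v$ at the start of the round has $\|v\|_1\ge1/3$, and so
\[
m_t\le\frac{\|v''-v\|_1}{\|v\|_1}\le12(Y_t-Z_t)+\frac{3}{2t^2}.
\]
It follows that $\ln Z_t\le\ln Y_t-(Y_t-Z_t)/4\le\ln Y_t-m_t/48+1/(32t^2)$. Substituting this in \eqref{eq:tele} completes the proof.
\end{proof}

The estimates satisfy three moment bounds, proved in Appendix~\ref{app:upper}. Here $\E_t$ conditions on the past and on the menu, advice and losses of round $t$.

\begin{lemma}\label{lem:mom}
Let $\bar\ell_t=\langle\bar q_t,\ell_t\rangle$. In every round,
\begin{enumerate}
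\item[(a)] $\E_t\exp\big((\ell_{t,I_t}+\kappa(a_t)-\bar\ell_t)/\lambda\big)\le\exp(2d_t/\lambda)$;
\item[(b)] $\E_t\exp\big((\bar\ell_t-\ell_{t,i}-r_{t,i})/(2\lambda)\big)\le1$ for every arm $i$;
\item[(c)] $\E_tY_t\le\exp(7d_t/\lambda+1/t^2)$.
\end{enumerate}
\end{lemma}

\section{Upper Bound Analysis}

\begin{theorem}\label{th:upper}
There is a universal constant $C$ such that the following holds for all $T\ge S\ge1$ and $\delta\in(0,1)$, even if the menus, advice and losses are chosen adaptively. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg_S\le C\lambda_S\big(S\ln(NT)+\ln(1/\delta)\big),
\]
where $\lambda_S$ refers to the realized menus and advice. In particular, for fixed menus and advice, $\E[\Reg_S]=O(\cC_S\ln(NT))$.
\end{theorem}

The algorithm needs neither $T$ nor $\delta$. It does need $S$, which cannot be avoided against adaptive adversaries even for bandits \citep{MZ21}. Running it with $S=1$ also bounds the static regret.

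\paragraph{Proof sketch.}
Proposition~\ref{prop:twin} and Lemma~\ref{lem:mom} bound the regret of an epoch by $\Gamma$ plus a term of order $S\lambda\ln(NT)$. The restart rule keeps $\Gamma$ of order $S\lambda$. The cost $d_t$ is at most a constant times the cost of the reserve distribution $p_t$, and the total cost of a path is at most $\lambda_S(S+\len(p))$ when $\lambda\ge\lambda_S$. Once $\lambda$ is a large multiple of $\lambda_S$, the negative term in $\Gamma$ cancels the length, and no further restart occurs. The full proof is in Appendix~\ref{app:upper}.

\section{Lower Bound Analysis}

\begin{theorem}\label{th:lower}
For all menus and advice, and all $T\ge S\ge1$, we have $\cR^*_S\ge2^{-17}\,\cC_S$.
\end{theorem}

Together, the two theorems give
\[
2^{-17}\,\cC_S\le\cR^*_S\le O\big(\cC_S\ln(NT)\big).
\]
Thus knowledge of future feedback, unlimited computation and an oblivious adversary are jointly worth at most one logarithmic factor. The definition of $\cC_S$ is symmetric in time, so reversing a sequence also changes $\cR_S^*$ by at most this factor.

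\paragraph{Proof sketch.}
We cut a costly path into segments on which it moves little, and spend one switch inside each segment. The dual of \eqref{eq:D} gives mean losses under which every option costs at least a fixed multiple of the information it provides. Since the path moves little, some expert is nearly optimal throughout the segment, so a learner with small regret collects little information. The dual also gives perturbations, which we cut into pieces of equal total size. Under a perturbation, the comparator follows the nearly optimal expert and switches when the piece begins. The learner cannot detect all the pieces. The full proof is in Appendix~\ref{app:lower}.

\section{Applications to Undirected Feedback Graphs}\label{sec:app}

In this section there is no advice, and all graphs are undirected with self-loops. The proofs are in Appendix~\ref{app:app}. Let $\alpha_t(i)$ be the largest size of an independent set of $G_t$ that contains $i$, and let
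\[
\Lambda_S=\max_{u\in\cU_S}\sum_{t=1}^T\alpha_t(u_t).
\]

\begin{theorem}\label{th:slow}
Every sequence of graphs satisfies $\cC_S\le\sqrt{2S\Lambda_S}$. If the sequence is constant on each of $B$ intervals that cover the rounds, and $T\ge16SB^2K^4$, then $\cC_S\ge\sqrt{S\Lambda_S/22}$.
\end{theorem}

Suppose, for example, that some arm is isolated in every round. Then $\Lambda_S=\sum_t\alpha_t$, so the classical bound is tight for tracking on every slowly changing sequence with such an arm. The next theorem shows that tightness can fail if the graphs change quickly, or if no switch is allowed.

\begin{theorem}\label{th:sep}
Let $K\ge4$ be a power of two. There are $2K$ graphs, with average independence number at least $K/2$, such that the following holds whenever $T\ge64SK^6$ is a multiple of $2K$.
\begin{enumerate}
\item[(i)] If the graphs are presented in round-robin order, then $\cC_S=O(\sqrt{ST\ln K})$.
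\item[(ii)] If each graph is presented for one block of $T/(2K)$ rounds, then $\cR^*_S=\Omega(\sqrt{SKT})$, while $\cR^*_0=O\big(\sqrt{T\ln(KT)}\,\ln K\big)$.
\item[(iii)] In the block order, let $K^3\le\rho\le\sqrt{KT}/40$. A learner with $\E[\Reg_0]\le\rho$ on all loss sequences has $\E[\Reg_1]\ge KT/(2304\rho)$ on some loss sequence.
\end{enumerate}
\end{theorem}

In part (ii), a learner that is told the time of a single switch can restart and obtain regret $\tilde O(\sqrt T)$. Not knowing that time costs a factor of nearly $\sqrt K$, whereas for experts and bandits it costs only logarithms. By part (iii), no learner is near-optimal on this sequence for both $S=0$ and $S=1$.

Finally, we combine a graph with additional observations. A set of vertices is \emph{$M$-degenerate} if it can be ordered so that each vertex has at most $M$ earlier neighbors in the set. Let $\alpha^{(M)}$ be the largest size of such a set.

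\begin{theorem}\label{th:extra}
Suppose that the graph is fixed and that, in each round, the learner may also observe $M\le K-1$ arms of its choice for free. If $T\ge4SK^4$, then
\[
\cC_S=\Theta\Big(\sqrt{ST\,\alpha^{(M)}/(M+1)}\Big).
\]
\end{theorem}

For $M=0$ this is $\sqrt{S\alpha T}$, where $\alpha$ is the independence number. For the bandit graph it is $\sqrt{SKT/(M+1)}$, which has the dependence on $K$ and $M$ found by \citet{SBCA14} for limited advice.

\section{Conclusion}

The minimax tracking regret of a sequence of feedback graphs is governed by its costliest path of distributions of length $S$, and an efficient algorithm attains it up to one logarithm. Our constants are large, and we have not optimized them. The characterization does not extend to $S=0$, as Theorem~\ref{th:sep} shows. Our guarantees are worst-case in the losses and do not include the gap-dependent bounds of \citet{RHCS22}. We leave open the exact logarithmic factor for each sequence, and which trade-offs between different values of $S\ge1$ are achievable against oblivious adversaries.

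\appendix

\section{Properties of the Complexity}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Fix $x$ and replace $p$ by $q$ in \eqref{eq:D}. The first term changes by at most $\TV(\bar p,\bar q)\le\TV(p,q)$. The last term changes by at most $\|\bar p-\bar q\|_1\le2\,\TV(p,q)$.

(ii) Let $x$ be optimal for $p$. Form $x'$ from $x/4$ by adding mass $\bar q_i-\bar p_i/4\ge0$ to a free option of each arm $i$. Then $x'$ is a distribution with
\[
\pi^{x'}-\bar q=(\pi^x-\bar p)/4,\qquad \kappa^{x'}=\kappa^x/4,\qquad P^{x'}_i\ge P^x_i/4.
\]
Also $\bar q_i(1-\bar q_i)=\bar q_i\sum_{j\ne i}\bar q_j\le16\bar p_i(1-\bar p_i)$. Hence $Q_{t,\lambda}(x',q)\le64Q_{t,\lambda}(x,p)$.

(iii) Going from left to right, extend each interval for as long as its length is at most $s$. Every interval except the last, together with the step that leaves it, has length greater than $s$. This proves the first claim. For the second, take $s=S$ and extend each part to all $T$ rounds by keeping it constant outside its interval. Since $D_{t,\lambda}\ge0$, each part costs at most $\Phi_S(\lambda)$.

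(iv) If $p$ is uniform on two arms, then $D_{t,\lambda}(p)\ge1/(2(1+\lambda))\ge1/(4\lambda)$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
We drop the index $t$ and write $P_i=P^x_i$. Let
\[
b_i=\bar q_i(1-\bar q_i),\qquad \beta=\sum_i\frac{b_i}{1+\lambda P_i},\qquad \tau=\TV(\pi^x,\bar q)+\kappa^x.
\]
Then $d=\tau+\beta$ and $\sum_ib_i\le2\lambda\beta$. We use $\lambda\ge2$ and the inequality $e^y\le1+y+y^2$ for $y\le1$.

(a) The variable $X=\ell_I+\kappa(a)-\bar\ell$ satisfies $X\le2$ and $\E X\le\tau$. The variance of $\ell_i$ under $\bar q$ is $\frac12\sum_{i\ne j}\bar q_i\bar q_j(\ell_i-\ell_j)^2\le\lambda\beta$. Thus
\[
\E X^2\le2\E(\ell_I-\bar\ell)^2+2\kappa^x\le2\lambda\beta+2\tau,
\]
and $\E e^{X/\lambda}\le1+\tau/\lambda+2\beta/\lambda+2\tau/\lambda^2\le1+2d/\lambda$.

(b) For $y\in[0,1]$ and $P_k>0$, the inequality $e^z-1\le z/(1-z)$ for $z<1$ gives
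\[
\E e^{y\xi_k/\lambda}=1+P_k\big(e^{y/(1+\lambda P_k)}-1\big)\le1+y/\lambda\le e^{y/\lambda}.
\]
The conclusion is trivial if $P_k=0$. Next,
\[
\bar\ell-\ell_i-r_i=\sum_{j\ne i}\bar q_j\big[(1-\ell_j)(\xi_j-1)+\ell_i(\xi_i-1)\big].
\]
After division by $2\lambda$, this is a convex combination of $0$ and variables of the form $y(\xi_k-1)/\lambda$. The claim follows from convexity of the exponential.

(c) By symmetry in $i$ and $j$, we have $\sum_i\bar q_ir_i=\sum_ib_i(1-\xi_i)$, which has expectation $\beta$. By Jensen's inequality,
\[
\sum_i\bar q_ir_i^2\le\sum_{i\ne j}\bar q_i\bar q_j\big(1+2\xi_i^2+2\xi_j^2\big)=\sum_ib_i(1+4\xi_i^2).
\]
Since $\E\xi_i^2\le\lambda/(1+\lambda P_i)$, this has expectation at most $6\lambda\beta$. As $r_i\le1$, we obtain $\E\sum_i\bar q_ie^{r_i/\lambda}\le1+7\beta/\lambda$. Finally,
\[
Y=\|w\|_1\sum_i\bar q_ie^{r_i/\lambda}+\|v\|_1+1/t^2,
\]
so $\E Y\le1+7d/\lambda+1/t^2$.
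\end{proof}

\paragraph{Regret in one epoch.}
Fix $\lambda\in\{2,4,8,\dots\}$. Let $J$ be the possibly empty set of rounds up to $T$ in which this value is used, and let $L=\ln(3\lambda/\delta)$. Whether $t\in J$ is determined before round $t$. Each part of Lemma~\ref{lem:mom} therefore defines a nonnegative supermartingale, by taking products over $t\in J$. We apply Markov's inequality to each. For part (b) we take a union bound over the at most $(NT)^{S+1}$ sequences $u\in\cU_S$. With probability at least $1-\delta/\lambda$,
\begin{align*}
\sum_{t\in J}\big(\ell_{t,I_t}+\kappa(a_t)-\bar\ell_t\big)&\le2\sum_{t\in J}d_t+\lambda L,\\
\sum_{t\in J}\big(\bar\ell_t-\ell_{t,u_t(t)}-r_{t,u_t(t)}\big)&\le2\lambda\big((S+1)\ln(NT)+L\big)\quad\text{for all }u\in\cU_S,\\
2\lambda\sum_{t\in J}\ln Y_t&\le14\sum_{t\in J}d_t+4\lambda+2\lambda L.
\end{align*}
These bounds hold for all $\lambda$ at once with probability at least $1-\delta$. Together with Proposition~\ref{prop:twin}, they bound the regret on $J$ against any $u\in\cU_S$ by
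\[
\sum_{t\in J}\Big(16d_t-\frac{\lambda m_t}{24}\Big)+4\lambda(S+1)\ln(8NT^2)+5\lambda+5\lambda L.
\]
The sum is the last value of $\Gamma$ in the epoch. Since $d_t\le2$, the restart rule makes it at most $S\lambda+32$. The regret of the epoch is therefore $O\big(\lambda(S\ln(NT)+\ln(\lambda/\delta))\big)$.

\paragraph{The last epoch.}
Suppose that $\lambda\ge2^{16}\lambda_S$. Then $\Phi_S(\lambda)\le S\lambda_S\le2^{-16}S\lambda$. The invariant $w_f/v_f\in[1/2,2]$ implies $p_t/4\le q_t\le4p_t$, so Lemma~\ref{lem:basic}(ii) gives $16d_t\le2^{11}D_{t,\lambda}(p_t)$. On any initial part $J'$ of $J$, the path $(p_t)$ has length at most $\sum_{t\in J'}m_t$. By Lemma~\ref{lem:basic}(iii),
\[
\sum_{t\in J'}16d_t\le\frac{\lambda}{32}\Big(S+\sum_{t\in J'}m_t\Big).
\]
Hence $\Gamma\le S\lambda/32$ throughout $J$, and there is no restart. This argument holds for every realization of the menus and advice.

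Consequently, every value of $\lambda$ used is below $2^{17}\lambda_S\le2^{17}T$, and these values sum to at most $2^{18}\lambda_S$. Adding the regrets of the epochs proves the high-probability bound. The algorithm does not depend on $\delta$, so integrating over $\delta$ gives the bound in expectation. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{The Dual of the One-Round Program}

\begin{lemma}\label{lem:dual}
Fix $t$, $\lambda$ and $p$, and let $b_i=\bar p_i(1-\bar p_i)$. There are $c\in[0,3]^K$ and $\epsilon\in[0,1]^K$ such that $e:=\sum_ib_i\epsilon_i\le1$ satisfies $D_{t,\lambda}(p)\le2e$ and $\langle c,\bar p\rangle\le2e$, and
\begin{equation}\label{eq:price}
c_{\arm(a)}+\kappa(a)\ge\lambda\sum_ib_i\epsilon_i^2\,o(a,i)\qquad\text{for all }a\in\cA_t.
\end{equation}
\end{lemma}

\begin{proof}
For $z\ge1$ we have $1/z=\max_{y\in[0,1]}(2y-zy^2)$. Thus $D=D_{t,\lambda}(p)$ equals
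\[
\min_x\ \max_{c^0,\epsilon\in[0,1]^K}\Big\{\langle c^0,\pi^x-\bar p\rangle+\kappa^x+\sum_ib_i\big(2\epsilon_i-(1+\lambda P^x_i)\epsilon_i^2\big)\Big\}.
\]
The expression is linear in $x$ and concave in $(c^0,\epsilon)$. By the minimax theorem, some $(c^0,\epsilon)$ makes it at least $D$ for every $x$. Set $c_i=c^0_i-\langle c^0,\bar p\rangle+2e-D$, which is at most $3$. Taking $x$ to be a point mass gives \eqref{eq:price}. Applying \eqref{eq:price} to free options shows that $c\ge0$. Hence $0\le\langle c,\bar p\rangle=2e-D$, which gives the remaining claims.
\end{proof}

\subsection{One Switch}

\begin{lemma}\label{lem:one}
Let $(p_t)_{t\in I}$ be a path of length at most $1/2$, and let $b_t,c_t,\epsilon_t,e_t$ be given by Lemma~\ref{lem:dual}. Suppose that $E=\sum_{t\in I}e_t$ satisfies $8\le E\le\lambda/8$. For every learner on $I$, there are binary losses on which its expected regret against sequences with at most one switch exceeds $2^{-12}E$.
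\end{lemma}

\begin{proof}
Let $\sigma=2^{-12}$, and suppose that some learner violates the claim. Then, for any distribution over binary loss sequences, its expected regret against any fixed sequence with at most one switch is at most $\sigma E$. For $J\subseteq I$, write $c_J(f)=\sum_{t\in J}c_{t,f(t)}$.

\emph{Step 1: the learner collects little information.}
The bound on the length gives $\sum_f\min_{t\in I}p_{t,f}\ge1/2$. Since $\sum_t\langle c_t,\bar p_t\rangle\le2E$, some expert $f_0$ has $c_I(f_0)\le4E$.

In the null environment, with expectation $\E_0$, the losses $\ell_{t,i}$ are independent Bernoulli variables with means $1/2+\sigma c_{t,i}$. The regret bound against $f_0$ gives
\[
\E_0\sum_{t\in I}\big(\sigma c_{t,I_t}+\kappa(a_t)\big)\le5\sigma E.
\]
By \eqref{eq:price} and $\sigma\le1$,
\begin{equation}\label{eq:info}
\E_0\sum_{t\in I}\sum_ib_{t,i}\epsilon_{t,i}^2\,o(a_t,i)\le\frac{5E}{\lambda}\le\frac58.
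\end{equation}

\emph{Step 2: cutting the perturbations into pieces.}
For an ordered pair of experts, let
\[
\omega_t(f,g)=p_{t,f}\,p_{t,g},\qquad h_t(f,g)=\epsilon_{t,f(t)}\1[f(t)\ne g(t)].
\]
Then $\sum_{f,g}\omega_th_t=e_t$. For each pair, scan $I$ from left to right and close an interval as soon as its sum of $h_t$ reaches $E/4-1$. We call $(f,g,J)$ a \emph{piece} if $J$ is such a closed interval. Its sum $h_J=\sum_{t\in J}h_t$ lies in $[E/8,E/4]$. A final unclosed interval has sum at most $E/4$.

Give each piece the weight $\mu=\min_{t\in J}\omega_t(f,g)$, and let $W$ be the total weight. On a piece, $\omega_t$ is at most $\mu$ plus the variation of $\omega$ on $J$. On a final interval, it is at most its value in the last round of $I$ plus its variation there. Summed over all pairs, the values in the last round equal $1$, and the variation is at most $4\,\len(p)\le2$. Hence $E\le(E/4)(W+3)$, that is, $W\ge1$.

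For a piece, define $\cI=\E_0\sum_{t\in J}h_t^2\,o(a_t,f(t))$. The pieces of one pair are disjoint in time, and
\[
\sum_{f,g}\omega_th_t^2\,o(a,f(t))=\sum_ib_{t,i}\epsilon_{t,i}^2\,o(a,i).
\]
Using \eqref{eq:info} for the first bound, we obtain
\begin{equation}\label{eq:avg}
\sum_{\text{pieces}}\mu\,\cI\le\frac58,
\qquad
\sum_{\text{pieces}}\mu\,\big(c_J(f)+c_J(g)\big)\le2\sum_{t\in I}\langle c_t,\bar p_t\rangle\le4E.
\end{equation}

\emph{Step 3: two alternatives for each piece.}
Fix a piece $(f,g,J)$. The environments $+$ and $-$ agree with the null environment before $J$. In each round $t\in J$, they shift the mean of arm $f(t)$ by $+h_t/4$ and $-h_t/4$, respectively. After $J$ all losses are zero. Let
\[
X=\frac1{h_J}\sum_{t\in J}h_t\1[I_t=f(t)]\in[0,1].
\]
In environment $-$, compare the learner with the sequence that switches from $f_0$ to $f$ at the start of $J$. In environment $+$, switch to $g$ instead. The shift does not affect $g$, because $h_t=0$ when $f(t)=g(t)$. Dropping the learner's nonnegative costs $\sigma c_{t,I_t}+\kappa(a_t)$ gives
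\[
\frac{h_J}{4}(1-\E_-X)\le5\sigma E+\sigma c_J(f),
\qquad
\frac{h_J}{4}\,\E_+X\le5\sigma E+\sigma c_J(g).
\]
Up to the end of $J$, all means lie in $[1/5,4/5]$. The Bernoulli divergence satisfies $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$, so one observation of the shifted arm contributes at most $h_t^2/2$. By the chain rule, the divergence of the null law of the history up to the end of $J$ from either alternative is at most $\cI/2$. Pinsker's inequality, applied twice, gives $\E_-X-\E_+X\le\sqrt{\cI}\le(1+\cI)/2$. We replace $h_J$ by $E/8$ in the two regret inequalities and add them:
\[
\frac{E}{64}(1-\cI)\le10\sigma E+\sigma\big(c_J(f)+c_J(g)\big).
\]
Average this over the pieces with weights $\mu/W$. By \eqref{eq:avg} and $W\ge1$, we get $3E/512\le14\sigma E$. This is false for $\sigma=2^{-12}$.
\end{proof}

\subsection{Combining the Segments}

Let $\lambda=\lambda_S$. Suppose first that $\lambda<96$. Use independent fair binary losses in the first $S$ rounds, and zero losses afterwards. In each of these rounds the learner's expected loss is $1/2$. The best expert of the round has expected loss at most $1/4$, since the experts are not unanimous. Hence $\cR^*_S\ge S/4\ge\cC_S/384$.

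Now let $\lambda\ge96$. Some path of length at most $S$ has cost $\Phi_S(\lambda)=S\lambda$, so Lemma~\ref{lem:dual} gives $\sum_te_t\ge S\lambda/2$. By Lemma~\ref{lem:basic}(iii), the rounds split into at most $3S$ intervals on which the path has length at most $1/2$. Within each interval, close a segment as soon as its sum of $e_t$ reaches $\lambda/12$. The unclosed remainders contribute at most $S\lambda/4$ in total. Each closed segment has sum in $[\lambda/12,\lambda/12+1]\subseteq[8,\lambda/8]$, so there are at least $2S$ closed segments.

Keep $\lceil S/2\rceil$ of them, and set all losses outside them to zero. Given a learner, we fix the losses on these segments in chronological order. Once the earlier losses are fixed, the learner acts on the next segment as a randomized learner for that segment. Lemma~\ref{lem:one} then provides losses with expected one-switch regret at least $2^{-12}\lambda/12$. The concatenation of the comparators has at most $2\lceil S/2\rceil-1\le S$ switches. Therefore
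\[
\cR^*_S\ge\frac S2\cdot\frac{2^{-12}\lambda}{12}\ge2^{-17}S\lambda.
\]
This completes the proof. \qed

\section{Proofs for Undirected Feedback Graphs}\label{app:app}

Let $\cN_t(i)$ be the neighborhood of $i$ in $G_t$, including $i$, and let $\theta_t(p)=\sum_{i:p_i>0}p_i/p(\cN_t(i))$. Playing $p$ itself shows that $D_{t,\lambda}(p)\le\theta_t(p)/\lambda$. We use weighted versions of the random ordering proof of the Caro--Wei bound; see \citet{AKS87} for the extension of that bound to degenerate subgraphs. In these arguments each arm $i$ with $p_i>0$ has an independent exponential clock of rate $p_i$.

\subsection{Proof of Theorem~\ref{th:slow}}

\paragraph{Upper bound.}
The arms whose clocks ring before those of all their other neighbors form an independent set of expected size $\theta_t(p)$. This set contains the first arm to ring, whose law is $p$. Hence $\theta_t(p)\le\sum_ip_i\alpha_t(i)$.

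Given a path of length at most $S$, couple consecutive distributions maximally. This produces a random sequence $u$ with $u_t\sim p_t$ and at most $S$ switches in expectation. A sequence with $k$ switches splits into at most $1+k/S$ parts with at most $S$ switches each, so $\sum_t\alpha_t(u_t)\le(1+k/S)\Lambda_S$. Taking expectations gives $\Phi_S(\lambda)\le2\Lambda_S/\lambda$. Since $\Lambda_S\ge T\ge S$, we conclude that $\lambda_S\le\sqrt{2\Lambda_S/S}$.

\paragraph{Lower bound.}
Let $\lambda=\lambda_S$ and $\mu=1/(2B)$. By Lemma~\ref{lem:basic}(iv), $\lambda\mu\ge K^2$. Let $u$ attain $\Lambda_S$. Choose a largest independent set of $G_t$ containing $u_t$, as a function of $(G_t,u_t)$, and remove $u_t$ from it. Call the result $W_t$, and let $n_t=|W_t|$. Let $p_t$ put mass $1-\mu$ on $u_t$ and spread mass $\mu$ uniformly on $W_t$. If $n_t=0$, it puts all its mass on $u_t$. This path has length at most $S+\mu B\le2S$.

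Suppose that $n_t\ge1$, and that the learner plays $\pi$ with $\TV(\pi,p_t)=y$. If $y>\mu/n_t$, the objective in \eqref{eq:D} is at least $\mu/n_t\ge n_t/\lambda$. Otherwise each arm of $W_t$ is observed with probability at most $2\mu/n_t$, and the objective is at least
\[
\frac{\mu/2}{1+2\lambda\mu/n_t}\ge\frac{n_t}{6\lambda}.
\]
Since $\sum_tn_t=\Lambda_S-T$, Lemma~\ref{lem:basic}(iii) gives $18\lambda\Phi_S(\lambda)\ge\Lambda_S-T$. Lemma~\ref{lem:basic}(iv) gives $4\lambda\Phi_S(\lambda)\ge T$. Hence $\Lambda_S\le22\lambda\Phi_S(\lambda)\le22S\lambda^2$. \qed

\subsection{Proof of Theorem~\ref{th:sep}}

Identify $V$ with $\mathbb F_2^k$. For $(b,s)\in\mathbb F_2^k\times\mathbb F_2$, let $H=\{i:\langle b,i\rangle=s\}$. The corresponding graph has all edges except those between distinct arms of $H$. Its independence number is at least $|H|$, which averages $K/2$. We write $H_t$ for the set used in round $t$.

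For uniform $(b,s)$, the events $i\in H$ are pairwise independent and have probability $1/2$. For a nonempty $U\subseteq V$, Chebyshev's inequality shows that $|U\setminus H|\le|U|/4$ with probability at most $4/|U|$. Therefore
\begin{equation}\label{eq:had}
\E_H\Big[\frac1{1+|U\setminus H|}\Big]\le\frac8{|U|}.
\end{equation}

\paragraph{Part (i).}
Fix $p$ and sort the arms by decreasing probability. The arms outside $H_t$ contribute at most $1$ to $\theta_t(p)$. An arm in $H_t$ whose set of predecessors is $U$ contributes at most $1/(1+|U\setminus H_t|)$. By \eqref{eq:had}, the average of $\theta_t(p)$ over a cycle of $2K$ rounds is at most $10+8\ln K$.

Given a path, we replace each distribution by the first one of its cycle and apply Lemma~\ref{lem:basic}(i). This gives
\[
\Phi_S(\lambda)\le\frac{T(10+8\ln K)}{\lambda}+6KS.
\]
Hence $\cC_S\le\sqrt{ST(10+8\ln K)}+6KS=O(\sqrt{ST\ln K})$.

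\paragraph{Part (ii).}
In half of the rounds, $0\in H_t$ and $|H_t|\ge K/2$. Thus $\Lambda_S\ge KT/4$, and the lower bound follows from Theorems~\ref{th:lower} and~\ref{th:slow} with $B=2K$.

For the static regret we use the information-theoretic analysis of Thompson sampling \citep{RV16,BDKP15,TDD17}. Randomized rounding reduces the problem to binary losses, for which the game is finite. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary prior. Let $i^*$ be the best arm, let $p_t$ be its posterior law before round $t$, and play $I_t\sim p_t$. In this paragraph $\E_t$ conditions on the learner's history. Write
\[
P_{t,i}=p_t(\cN_t(i)),\qquad \Delta_{t,i}=\E_t[\ell_{t,i}]-\E_t[\ell_{t,i}\mid i^*=i].
\]
The conditional regret of round $t$ is $\sum_ip_{t,i}\Delta_{t,i}$. By data processing and Pinsker's inequality, the information gained about $i^*$ is at least
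\[
\sum_jp_{t,j}\sum_{i\in\cN_t(j)}2p_{t,i}\Delta_{t,i}^2=2\sum_ip_{t,i}P_{t,i}\Delta_{t,i}^2.
\]
The total expected information is at most $\ln K$. The Cauchy--Schwarz inequality therefore bounds the regret by
\[
1+\sqrt{\tfrac12\Psi\ln K},\qquad\text{where}\quad
\Psi=\E\sum_t\ \sum_{i:\,p_{t,i}>1/(KT)}\frac{p_{t,i}}{P_{t,i}}.
\]
For $z=2^{-1},\dots,2^{-\lceil\log_2(KT)\rceil}$, let $U^z_t=\{j:\max_{t\le t'\le T}p_{t',j}>z\}$. The posterior is a martingale, so Doob's maximal inequality gives $\E_t|\cN_t(i)\cap U^z_t|\le P_{t,i}/z$. If $z<p_{t,i}\le2z$, then $i\in U^z_t$, and Jensen's inequality gives $p_{t,i}/P_{t,i}\le2\E_t[1/|\cN_t(i)\cap U^z_t|]$. Hence
\[
\Psi\le2\sum_z\E\sum_t\sum_{i\in U^z_t}\frac1{|\cN_t(i)\cap U^z_t|}.
\]
The sets $U^z_t$ decrease with $t$. Group the rounds in which they are nonempty by the value of $\lfloor\log_2|U^z_t|\rfloor$. If $U$ is the smallest set in a group, the innermost sum is at most $1+2|U|/(1+|U\setminus H_t|)$ throughout the group. By \eqref{eq:had}, this quantity sums to at most $17T$ even over all $T$ rounds. So $\Psi\le34T(1+\log_2K)\lceil\log_2(KT)\rceil$, which proves the claim.

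\paragraph{Part (iii).}
Let $\epsilon=K^2/(576\rho)\le1/(2K)$. In each of the $K$ blocks with $0\in H$, give loss $1/2$ to arm $0$ and loss $1$ to the arms outside $H$. Give the other arms of $H$ independent Bernoulli losses with mean $1/2+\epsilon$. In the remaining blocks all losses are zero.

In these $K$ blocks, the learner pays expected regret at least $\epsilon$ against arm $0$ for each observation of an arm in $H\setminus\{0\}$. There are at least $K^2/4$ pairs of such a block and such an arm. For one of them, say block $J$ and arm $i$, the expected number of observations is at most $4\rho/(\epsilon K^2)$. This is at most $T/(8K)=|J|/4$, because $\rho\le\sqrt{KT}/40$ and $K\ge4$.

Now lower the mean of $i$ to $1/2-\epsilon$ on $J$, and set all later losses to zero. Each observation of $i$ on $J$ contributes divergence at most $18\epsilon^2$, so the total divergence up to the end of $J$ is at most $72\epsilon\rho/K^2=1/8$. By Pinsker's inequality, the learner now plays $i$ in at most half of $J$ in expectation. Its expected regret against switching from $0$ to $i$ at the start of $J$ is at least $\epsilon|J|/2=KT/(2304\rho)$. \qed

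\subsection{Proof of Theorem~\ref{th:extra}}

Let $n=\alpha^{(M)}$, and note that $n\ge M+1$.

\paragraph{Upper bound.}
Play an arm drawn from $p$. Independently, request a set of at most $M$ arms that contains each arm $i$ with probability $\min\{1,Mp_i\}$. This is possible because these probabilities sum to at most $M$. Let $P_i$ be the resulting observation probabilities, and for $p_i>0$ let $z_i=(M+1)p_i/p(\cN(i))$. If $Mp_i\ge1$, then $P_i=1$. Otherwise $P_i\ge\max\{p(\cN(i)),(M+1)p_i/2\}$. Summing over the support of $p$,
\[
\sum_i\frac{p_i}{P_i}\le1+\frac2{M+1}\sum_i\min\{1,z_i\}.
\]
The arms whose clocks are preceded by at most $M$ neighbors form an $M$-degenerate set. The clock of $i$ rings before time $(M+1)/(2p(\cN(i)))$ with probability $1-\exp(-z_i/2)\ge\min\{1,z_i\}/3$. Independently, by Markov's inequality, at most $M$ other neighbors ring by that time with probability at least $1/2$. Hence $\sum_i\min\{1,z_i\}\le6n$, and $\Phi_S(\lambda)\le13Tn/((M+1)\lambda)$.

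\paragraph{Lower bound.}
If $n=1$, Lemma~\ref{lem:basic}(iv) suffices. Otherwise let $p$ be uniform on an $M$-degenerate set $U$ of size $n$, and let $\lambda=\lambda_S$. By Lemma~\ref{lem:basic}(iv), $\lambda\ge K^2$. The set $U$ spans at most $Mn$ edges besides loops, so $\sum_{i\in U}p(\cN(i))\le2M+1$.

If $\TV(\pi^x,p)>1/n$, then $Q_{t,\lambda}(x,p)\ge1/n\ge n/\lambda$. Otherwise $\sum_{i\in U}P^x_i\le(2M+1)+1+M$, and convexity gives
\[
Q_{t,\lambda}(x,p)\ge\frac{1/2}{1+\lambda(3M+2)/n}\ge\frac{n}{6\lambda(M+1)}.
\]
Thus $S\lambda\ge\Phi_S(\lambda)\ge Tn/(6\lambda(M+1))$, which completes the proof. \qed

\end{document}
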